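# Dimension-free Branch-and-Bound for Certifying Optimal k-Sparse GLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-bound (BnB) solvers built on the perspective relaxation certify optimal $k$-sparse generalized linear models (GLMs) with tens of thousands of features. Their worst-case guarantee, however, has remained that of enumerating all $\binom pk$ supports. This paper shows that the number of features $p$ need not enter the bound. We give a branching rule that proves exact optimality with at most $2(15D)^k$ nodes. Here $D$ is determined by the sparse smoothness of the loss, the ridge and box parameters, and the optimal value together with its marginal decrease in $k$. With a relative tolerance $\varepsilon$, we have $D=O(1+L/(\lambda\varepsilon))$ for every nonnegative convex $L$-smooth loss with ridge coefficient $\lambda$. The exact bound is optimal up to the constant in its base, both for BnB trees and for black-box first-order methods. Furthermore, when $\lambda>0$, every rule that branches on fractional variables yields a dimension-free tree. None of these upper bounds requires a statistical model, a restricted eigenvalue condition, or a unique optimum.

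## 1 Introduction

A sparse GLM predicts from a few features, so a practitioner can inspect it. When the model supports an important decision, one would also like a proof that no other model of the same size fits better.

We study the problem

$$
\min_{\beta\in\mathbb R^p}\ \Phi(\beta):=f(X\beta,y)+\lambda\|\beta\|_2^2\quad\text{s.t.}\quad\|\beta\|_\infty\le M,\ \ \|\beta\|_0\le k, \tag{1}
$$

where $X\in\mathbb R^{n\times p}$ holds the features, $y$ holds the labels, and the loss $f$ is nonnegative, convex and Lipschitz smooth. The squared, logistic and squared hinge losses are examples. Problem (1) is NP-hard (Natarajan, 1995).

Liu et al. (2025) developed a fast first-order method for the perspective relaxation of (1). Inside a plain BnB framework, it certifies an instance with $p\approx90{,}000$ and $k=10$ in minutes. Their analysis concerns the cost of one node. Scalability also depends on the number of nodes, and to our knowledge the only general bound on that number is of order $\binom pk$.

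We determine the worst-case number of nodes up to a factor $2^{O(k)}$. Let $P$ be the optimal value of (1), and let $L$ be the smoothness constant of $\beta\mapsto f(X\beta,y)$. Suppose that lowering the budget $k$ costs at least $\delta>0$ per feature. A special case of our main result is that exact optimality can be certified with

$$
\Big[O\Big(1+\frac L\lambda\cdot\frac{P}{k\delta}\Big)\Big]^k
$$

nodes. The full result also exploits the box constraint, so it remains useful when $\lambda$ is tiny or zero. It also replaces $L$ by a sparse smoothness constant, so it remains useful when $p\gg n$. Proofs are collected in Appendix A.

### 1.1 Contributions

- ⋄ We propose a deterministic branching rule that certifies optimality with at most $2(15D_\star)^k$ nodes. It does not need to know the instance parameter $D_\star$ (Theorem 3.1).
- ⋄ We show that, for $\lambda>0$, dimension-free trees are a property of the perspective relaxation itself. They arise for every fractional branching rule (Theorem 3.5) and for the incumbent-based rule of Liu et al. (Theorem 3.8).
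- ⋄ We prove matching lower bounds for BnB trees and for black-box first-order methods (Theorem 4.1).
- ⋄ For sub-Gaussian designs and arbitrary labels, we obtain trees of size $2^{O(k)}$ from $O(k\log p)$ samples, provided the normalized problem parameters are bounded (Theorem 4.2).

### 1.2 Related Works

**BnB for Sparse GLMs.** Specialized exact solvers include those of Sakaue & Marumo (2019), Hazimeh et al. (2022) and Liu et al. (2025). Later work studies linear convergence of the node solver (Liu et al., 2026) and parallel processing of nodes (Liu & Lodi, 2026; Lucas et al., 2026). Pilanci et al. (2015) give conditions under which the root relaxation is exact. Our bounds apply when it is not.

**Size of BnB Trees.** Upper bounds are known for random binary programs with few constraints (Dey et al., 2023a), for vertex cover under strong branching (Dey et al., 2024), and for approximate knapsack and scheduling (Encz et al., 2025). These results concern linear relaxations.

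**Parameterized Algorithms.** The closest earlier result is due to Sakaue (2020), who builds on Skowron (2017). He samples features in proportion to their marginal gains. With high probability, this finds a $k$-sparse solution of additive error $\eta$ in roughly $(\bar\kappa^2(1+P/\eta))^k$ trials, where $\bar\kappa$ is a global condition number. We share his starting point, namely that the missing features carry a definite share of the available gain. His algorithm produces no certificate, and its bound diverges as $\eta\to0$. Our main result is deterministic and exact, produces a certificate, needs neither strong convexity nor a global smoothness bound, and has the optimal base.

**Proof Techniques.** Our prefix rule adapts a covering argument of Talagrand (2010) for weights on singletons. Our depth bound uses the classical Rademacher–Menshov chaining. The lower bounds use the resisting-oracle idea of Nemirovski & Yudin (1983) and a midpoint argument of the kind in Dey et al. (2023b).

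## 2 Problem Formulation

Write $F(\beta)=f(X\beta,y)$. We allow $\lambda\ge0$ and $M\in(0,\infty]$, but not $\lambda=0$ and $M=\infty$ together. Let $P_s$ be the optimal value of (1) with budget $s$, so that $P=P_k$ and $P_0=F(0)$. Let $L_s$ be the smallest constant such that

$$
F(\beta+d)\le F(\beta)+\nabla F(\beta)^\top d+\tfrac{L_s}2\|d\|_2^2\qquad\text{for all }\beta\text{ and all }\|d\|_0\le s. \tag{2}
$$

These constants are nondecreasing in $s$, and they equal $L:=L_p$ for $s\ge p$.

A BnB node $\mathcal N=(J_0,J_1)$ excludes the features in $J_0$ and includes those in $J_1$. The other features are *free*. Set

$$
Z(\mathcal N)=\{z\in[0,1]^p:\ \mathbf 1^\top z\le k,\ z_{J_0}=0,\ z_{J_1}=1\}.
$$

The perspective relaxation at $\mathcal N$ is

$$
V(\mathcal N)=\min\Big\{F(\beta)+\lambda\sum_j\beta_j^2/z_j:\ z\in Z(\mathcal N),\ |\beta_j|\le Mz_j\ \forall j\Big\}, \tag{3}
$$

where $z_j=0$ forces $\beta_j=0$ and contributes nothing to the sum. Define

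$$
h(x)=\max_{|t|\le M}\{xt-\lambda t^2\}\ \le\ \min\{x^2/(4\lambda),\ M|x|\}.
$$

For $\lambda>0$, this is a rescaled Huber function. The next lemma is the node version of the safe lower bound of Liu et al. (2025), with an additional scaling of the dual vector.

**Lemma 2.1.** *For any $b\in\mathbb R^p$ and $s\in[0,1]$, with $g=\nabla F(b)$,*

$$
V(\mathcal N)\ge s\big(F(b)-g^\top b\big)-\max_{z\in Z(\mathcal N)}\sum_jz_j\,h(sg_j).
$$

We also need the sparse forms of two standard inequalities.

**Lemma 2.2.** *If $|W|\le s$, then for all $\beta,\beta'$ we have $\|\nabla_WF(\beta)\|_2^2\le2L_sF(\beta)$ and*

$$
\|\nabla_WF(\beta')-\nabla_WF(\beta)\|_2^2\le2L_s\big[F(\beta')-F(\beta)-\nabla F(\beta)^\top(\beta'-\beta)\big].
$$

Fix $\varepsilon\in[0,1)$. An *$\varepsilon$-certificate* consists of a feasible $\hat\beta$ and a valid lower bound on $P$ that is at least $(1-\varepsilon)\Phi(\hat\beta)$. The case $\varepsilon=0$ is exact optimality. Define

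$$
\delta_0=\min_{1\le r\le k}\frac{P_{k-r}-P_k}{r},\qquad u=\frac Pk,\qquad\delta=\max\{\delta_0,\ \varepsilon u\}.
$$

We assume throughout that $\delta>0$. For $\varepsilon=0$, this says only that $P_{k-1}>P_k$. If $s\mapsto P_s$ is convex, then $\delta_0=P_{k-1}-P_k$ is the gain from the last feature. Note that $\delta_0$ compares different budgets, so many supports of size $k$ may be tied for the optimum.

Finally, let

$$
\Gamma=\min\Big\{\frac{u}{\lambda\delta},\ \frac{M^2(u+\delta)}{\delta^2}\Big\},\qquad D_\star=\min\big\{D\in\{1,2,4,\dots\}:\ D\ge8\Gamma L_{kD}\big\}. \tag{4}
$$

In such two-term formulas, the first term is omitted when $\lambda=0$ and the second when $M=\infty$. We always have $D_\star\le\max\{1,16\Gamma L\}$. When $\lambda,\varepsilon>0$, we also have $\Gamma\le1/(\lambda\varepsilon)$. For $\lambda>0$, we write $\kappa=1+L_k/(2\lambda)$.

## 3 Methodology

We first construct a rule with the optimal tree size. We then analyze rules that are already in use.

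### 3.1 Lazy gradient branching

A *fit* on a set $T$ with $|T|\le k$ is a vector $b$ supported on $T$, with $\|b\|_\infty\le M$, whose gradient $g=\nabla F(b)$ satisfies

$$
A:=F(b)-g^\top b-\sum_{j\in T}h(g_j)\ \ge\ (1-\varepsilon/2)\,\Phi(b). \tag{5}
$$

An exact minimizer on $T$ has $A=\Phi(b)$. Computing a fit is thus a convex problem in at most $k$ variables.

Algorithm 1 computes fits only at selected nodes, called *anchors*. Below an anchor, it branches in order of decreasing gradient magnitude. It keeps that order until the included features become sufficiently dense in the prefix examined so far.

> **Algorithm 1: Lazy gradient branching**
>
> **Input:** tolerance $\varepsilon$.
>
> For $D=1,2,4,\dots$, set $m=kD$ and start a new tree whose root is an anchor. Apply Steps 1–3 to every anchor $(J_0,J_1)$, and then apply Step 4.
>
> **Step 1 (fit).** Let $r=k-|J_1|$. Compute a fit $b$ on $J_1$, with $g$ and $A$ as in (5).
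>
> **Step 2 (bound).** Sort the free features so that $|g_{j_1}|\ge|g_{j_2}|\ge\cdots$. Set
> $$E=\frac rm\sum_{l\le m}g_{j_l}^2,\qquad B=\max\Big\{\frac{A^2}{A+E/\lambda},\ A-M\sqrt{rE}\Big\}.$$
>
> **Step 3 (branch).** If $r=0$ or no feature is free, the anchor is a leaf. Otherwise branch on $j_1,j_2,\dots$ in this order. At a node reached after $i\ge1$ of these branchings, of which $a$ included their feature:
> - if $a\ge ir/m$, stop and make the node a new anchor;
> - else if $i=m$ or no feature is free, stop and make the node a leaf;
> - else branch on $j_{i+1}$.
>
> **Step 4 (test).** Let $\hat\beta$ be the best fit and $B_{\min}$ the smallest $B$ over all anchors. If $B_{\min}\ge(1-\varepsilon)\Phi(\hat\beta)$, return $\hat\beta$ and $B_{\min}$.

**Theorem 3.1.** *Algorithm 1 returns an $\varepsilon$-certificate after creating at most $2(15D_\star)^k$ nodes in total. Each node needs at most one fit, one full gradient and one sort. If $\lambda,\varepsilon>0$ and $L_k$ is known, a fit takes $O(\sqrt\kappa\log(2\kappa/\varepsilon))$ gradient evaluations.*

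The proof rests on three lemmas. The first shows that a single number bounds all the leaves attached to an anchor.

**Lemma 3.2.** *Every leaf $\mathcal N$ satisfies $V(\mathcal N)\ge B$, where $B$ belongs to the last anchor on the path from the root to $\mathcal N$, endpoints included.*

The second lemma counts nodes. A naive search with $m$ candidates at each of $k$ levels has $m^k$ leaves. The density test saves a factor of about $k!$, even though different anchors may have unrelated candidates.

**Lemma 3.3.** *The tree built with parameter $D$ has at most $(15D)^k$ nodes.*

The third lemma shows that, once $D$ is large enough, a bound can fall below $P$ only if its own fit nearly attains it.

**Lemma 3.4.** *Let $D\ge8\Gamma L_{kD}$. At every anchor, $B\le P$ implies $B\ge(1-\varepsilon)\Phi(b)$.*

### 3.2 Branching on the relaxed solution

In the rest of this section, $\lambda>0$. A *standard BnB* solves (3) at each node and maintains an incumbent value $U$. It selects an open node with the smallest $V$, prunes it if $V\ge(1-\varepsilon)U$, and branches otherwise.

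Here we assume that $U$ is updated with the following rounding, or with anything better: given the relaxed solution $(\beta,z)$, set $\beta_j$ to zero whenever $z_j<1$. Let $d_\star$ be the smallest power of two $d=2^q\ge k$ such that

$$
d>(1+q^2)\,\frac{\kappa L_dP}{2\lambda\delta}. \tag{6}
$$

**Theorem 3.5.** *Suppose that a standard BnB branches on an arbitrary free feature with $z_j>0$.*

*(a) The tree has depth less than $d_\star$ and at most $2(ed_\star/k)^k$ nodes.*

*(b) If $F$ is also $\mu$-strongly convex, the tree has at most $3d_\star^{\,1+(P-V_0)/\gamma}$ nodes, where $V_0$ is the root bound and $\gamma=\frac1{16}\min\{\mu,2\lambda\}\min\{M^2,\delta/(\lambda\kappa)\}$.*

The theorem covers most-fractional, pseudocost and strong branching over fractional variables. For $\varepsilon>0$ and $\bar\kappa=1+L/(2\lambda)$, the depth is $O\big(\bar\kappa^2k\varepsilon^{-1}\log^2(2\bar\kappa k/\varepsilon)\big)$ on every instance. In part (b), the exponent no longer involves $k$ when the root gap is $O(\gamma)$.

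The proof combines two facts. Every branching variable has a large gradient at the moment it is selected. The gradient, in turn, can move only by raising the lower bound.

**Lemma 3.6.** *At a branched node with relaxed solution $(\beta,z)$, every free $j$ with $z_j>0$ satisfies $|\nabla_jF(\beta)|^2\ge4\lambda\delta/\kappa$.*

**Lemma 3.7.** *Let $\mathcal N'$ be a descendant of $\mathcal N$, and let $g',g$ be the gradients of $F$ at their relaxed solutions. If $|W|\le d$, then $\|g'_W-g_W\|_2^2\le2L_d\,(V(\mathcal N')-V(\mathcal N))$.*

### 3.3 Branching on the incumbent

Liu et al. (2025) run a heuristic at each node and branch on the most important coefficient of its solution. We model this rule as follows. The heuristic returns the minimizer $b$ of $\Phi$, within the box, on a set $S$ with $J_1\subseteq S$, $S\cap J_0=\emptyset$ and $|S|\le k$, and it updates $U$. We require $b$ to be at least as good as one step of orthogonal matching pursuit from $J_1$, whenever such a step is possible. The rule then branches on the $j\in S\setminus J_1$ that maximizes $\Phi(b-b_je_j)$.

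**Theorem 3.8.** *A standard BnB with this rule has at most $2(1+H)^{k^2}$ nodes, where $H=k^2\kappa^3LP_0/(2\lambda\delta)$.*

This bound is weaker in $k$ than the previous two, but it is again free of $n$ and $p$.

## 4 Tightness and Consequences

We now address three questions about Theorem 3.1.

### 4.1 Can Any Method Certify Faster?

Fix $k,\lambda,M$ and positive numbers $L,u,\delta$, and compute $\Gamma$ from (4). Let $\mathcal C$ be the class of nonnegative convex losses $F$, in any dimension, with $L_p\le L$, $P\le ku$ and $\delta_0\ge\delta$. On this class, Theorem 3.1 gives an exact certificate with at most $2\max\{15,\,240\,\Gamma L\}^k$ nodes.

By a *first-order method* for a class, we mean a deterministic algorithm that sees $F$ only through values and gradients and reports a valid lower bound on every member of the class.

**Theorem 4.1.** *In (a) and (b), let $N=\lfloor\Gamma L/32\rfloor\ge1$.*

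*(a) On some least squares instance in $\mathcal C$, every BnB tree that proves exact optimality using (3) has at least $N^k$ leaves.*

*(b) On the same instance, every first-order method for $\mathcal C$ needs at least $N^k$ evaluations to prove exact optimality.*

*(c) Let $L\ge8\lambda>0$, $\theta\in(0,1)$ and $0<\varepsilon\le\theta/81$. Every first-order method for nonnegative convex $L$-smooth losses needs at least $2^{-k}\lfloor\theta L/(162\lambda\varepsilon)\rfloor^{(1-\theta)k}$ evaluations to produce an $\varepsilon$-certificate in the worst case.*

*(d) Under the Exponential Time Hypothesis (ETH), no algorithm solves explicitly given least squares instances exactly in time $D_\star^{o(k)}$ times a polynomial in the input length.*

Hence the worst-case size of an exact BnB certificate on $\mathcal C$ is $\Theta(\Gamma L)^k$ whenever $\Gamma L\ge32$. This holds in both the ridge-dominated and the box-dominated regime.

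### 4.2 How Large Is the Tree When $p\gg n$?

For random designs, the global constant $L$ typically grows like $n+p$. The sparse constant in (4) does not.

**Theorem 4.2.** *Let the rows $x_i$ of $X$ be independent, with $\mathbb E\exp(\langle x_i,v\rangle^2/\sigma^2)\le2$ for all unit vectors $v$. Let $f(\cdot,y)$ have a 1-Lipschitz gradient. Fix $\alpha\in(0,1]$, and let $D_0\in\{1,2,4,\dots\}$ be minimal with*

$$
D_0\ge96\sigma^2\min\{n/(\lambda\alpha),\ 2kM^2/\alpha^2\}.
$$

*If $n\ge kD_0\log(5p)$, then the following holds with probability at least $1-e^{-n}$. For every $y$ with $P\le n$ and $\delta\ge\alpha n/k$, Algorithm 1 creates at most $2(15D_0)^k$ nodes.*

When $\sigma$, $\alpha$ and $kM^2$ are constants, this gives $2^{O(k)}$ nodes from $O(k\log p)$ samples, for any $\lambda\ge0$. The covariance may be singular, and the labels may be chosen after seeing $X$.

The synthetic experiments of Liu et al. (2025) fix $k$, $M$ and $\lambda$ and increase $n=p$. In that regime, our bound stays constant as long as $P/n$ is bounded and $\delta/n$ is bounded away from zero.

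### 4.3 Can Screening Explain the Bound?

One might suspect that all but about $kD_\star$ features can be safely discarded in advance. The following instance shows that they cannot.

Take a complete binary tree of depth $k$, with one sample per internal vertex and one feature per edge. The edge from $v$ to its child $w$ has column $e_v-e_w$, where $e_w=0$ if $w$ is a leaf. Let $F(\beta)=\|e_{\rm root}-X\beta\|_2^2$, $\lambda=0$ and $M=1$. Then $L\le12$, and every root-to-leaf path has loss zero.

With fewer than $k$ edges, the component of the root has at most $k$ vertices and contains no leaf. The residual sums to one over this component, so the loss is at least $1/k$. It follows that $\delta_0\ge1/k^2$ and $D_\star\le192k^2$. Yet each of the $2^{k+1}-2$ features belongs to an optimal support.

## 5 Conclusion

We determine the worst-case size of BnB certificates for $k$-sparse GLMs up to a factor $2^{O(k)}$. It is governed by sparse smoothness, regularization and the marginal value of a feature, and the ambient dimension plays no further role. With a ridge term, common branching rules are dimension-free as well.

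These are worst-case results with large constants, and we have not tested Algorithm 1 numerically. The bounds weaken when $\delta$ is tiny, or when a strong common factor makes $L_s$ grow linearly in $s$. We do not know whether Theorems 3.5 and 3.8 are tight.

## Appendix A: Proofs

Norms without a subscript are Euclidean.

### A.1 Proofs of Lemmas 2.1 and 2.2

Let $(\beta,z)$ be feasible for (3). Nonnegativity and convexity give

$$
F(\beta)\ge sF(\beta)\ge s\big(F(b)-g^\top b\big)+sg^\top\beta.
$$

Writing $\beta_j=z_jt$ with $|t|\le M$ shows that $sg_j\beta_j+\lambda\beta_j^2/z_j\ge-z_jh(sg_j)$. Summing over $j$ proves Lemma 2.1.

Next, let $G\ge0$ be any function satisfying (2). Minimizing the right side of (2) over $d$ supported on $W$ gives $\|\nabla_WG(x)\|^2\le2L_sG(x)$. Lemma 2.2 follows by taking $G=F$ and $G(x)=F(x)-F(\beta)-\nabla F(\beta)^\top(x-\beta)$. ∎

### A.2 Proof of Lemma 3.2

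Let $T$ be the included set of the anchor, and let $z\in Z(\mathcal N)$. Put $w_l=g_{j_l}^2$ and $Z_i=\sum_{l\le i}z_{j_l}$, treating terms beyond the last free feature of the anchor as zero.

The density test failed at each position examined between the anchor and $\mathcal N$, so $Z_i\le ir/m$ at those positions. The budget gives $Z_i\le r$ for all $i$. Branching stopped because $r=0$, because position $m$ was reached, or because the free features ran out. In each case, $Z_i\le(r/m)\min\{i,m\}$ for all $i$. Summation by parts then yields

$$
\sum_{j\notin T}z_jg_j^2=\sum_iZ_i(w_i-w_{i+1})\le\frac rm\sum_{l\le m}w_l=E.
$$

Since $h$ is convex and $h(0)=0$, we have $h(sx)\le sh(x)$. Lemma 2.1 therefore gives

$$
V(\mathcal N)\ge sA-\max_{z\in Z(\mathcal N)}\sum_{j\notin T}z_jh(sg_j).
$$

If $M<\infty$, take $s=1$. The bound $h(x)\le M|x|$ and Cauchy–Schwarz give $V(\mathcal N)\ge A-M\sqrt{rE}$.

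If $\lambda>0$, then $P>0$, because $P=0$ would force $P_0=0$ and hence $\delta=0$. Thus $A>0$ by (5). Put $x=E/(4\lambda A)$ and $s=1/(1+2x)$. The quadratic bound on $h$ gives

$$
V(\mathcal N)\ge A(s-s^2x)=\frac{A(1+x)}{(1+2x)^2}\ge\frac A{1+4x}=\frac{A^2}{A+E/\lambda}.\qquad∎
$$

### A.3 Proof of Lemma 3.3

Split a root-to-leaf path into phases, each starting at an anchor with $r\ge1$. Let $k=r_1>\dots>r_q\ge1$ be the budgets at these anchors. Put $a_i=r_i-r_{i+1}$ for $i<q$, and $a_q=r_q$. Then $(a_1,\dots,a_q)$ is one of the $2^{k-1}$ compositions of $k$. We fix the composition and count paths.

Given its starting anchor, a phase is determined by the set of features it includes. For $i<q$, the density test places this set among the first $\lfloor a_im/r_i\rfloor$ positions. The number of choices is at most

$$
\binom{\lfloor a_im/r_i\rfloor}{a_i}\le(em/r_i)^{a_i}.
$$

The last phase includes at most $r_q$ of the first $m$ positions, so it has at most $\sum_{a\le r_q}\binom ma\le(em/r_q)^{a_q}$ choices.

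Since $r_i^{a_i}\ge r_i(r_i-1)\cdots(r_i-a_i+1)$, we have $\prod_ir_i^{a_i}\ge k!\ge(k/e)^k$. The tree therefore has at most $2^{k-1}(e^2D)^k$ leaves, and at most $(2e^2D)^k\le(15D)^k$ nodes. ∎

### A.4 Proof of Lemma 3.4

Write $\varphi=\Phi(b)$ and $\Delta=\varphi-B$. Suppose for contradiction that $B\le P$ and $\Delta>\varepsilon\varphi$. Then $r\ge1$, since $r=0$ gives $B=A\ge(1-\varepsilon/2)\varphi$.

The vector $b$ is feasible with budget $k-r$, so $\Delta\ge P_{k-r}-P\ge r\delta_0$. Also $\Delta>\varepsilon P\ge r\varepsilon u$. Together with (5) and Lemma 2.2, this gives

$$
\Delta\ge r\delta,\qquad A-B\ge\Delta-\varepsilon\varphi/2>\Delta/2,\qquad E\le2L_mr\varphi/m.
$$

- ⋄ **Ridge term.** If $\lambda>0$, the definition of $B$ gives $A-B\le BE/(\lambda A)$. Using $B\le P$ and $\varphi\le2A$, we obtain $r\delta/2<4L_mrP/(\lambda m)$. Hence $m<8L_mP/(\lambda\delta)$.
- ⋄ **Box term.** If $M<\infty$, then $\Delta/2<M\sqrt{rE}$. We also have $\varphi\le P+\Delta$, and $(P+\Delta)/\Delta^2$ decreases in $\Delta$. Hence
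$$
m<8L_mM^2r^2\,\frac{P+\Delta}{\Delta^2}\le8L_mM^2\,\frac{P+k\delta}{\delta^2}.
$$

Dividing by $k$ gives $D<8\Gamma L_{kD}$, a contradiction. ∎

### A.5 Proof of Theorem 3.1

The leaves cover the feasible set, so Lemma 3.2 gives $B_{\min}\le P$ in every round. Any output is therefore valid.

In round $D=D_\star$, apply Lemma 3.4 to the anchor attaining $B_{\min}$. This gives $B_{\min}\ge(1-\varepsilon)\Phi(b)\ge(1-\varepsilon)\Phi(\hat\beta)$, so the algorithm stops no later than this round. By Lemma 3.3, all rounds together create at most $2(15D_\star)^k$ nodes.

It remains to bound the cost of a fit when $\lambda,\varepsilon>0$. Here and below, $\Phi_T$ denotes the minimum of $\Phi$ over vectors in the box supported on $T$. Let $b$ be such a vector, and let $v$ minimize $g^\top v+\lambda\|v\|^2$ over the same set. By (2), for $\theta\in[0,1]$,

$$
\Phi(b+\theta(v-b))\le\Phi(b)-\theta(\Phi(b)-A)+\theta\big(L_k\theta/2-\lambda(1-\theta)\big)\|v-b\|^2.
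$$

The last term vanishes at $\theta=1/\kappa$, so $\Phi(b)-A\le\kappa(\Phi(b)-\Phi_T)$.

For any $k$-sparse $\beta$, inequality (2), Lemma 2.2 and Cauchy–Schwarz give

$$
F(0)\le\big(\sqrt{F(\beta)}+\sqrt{L_k/2}\,\|\beta\|\big)^2\le\kappa\Phi(\beta).
$$

Thus $P_0\le\kappa P$. The restricted problem is strongly convex with condition number $\kappa$. Started at zero, the accelerated projected gradient method has error at most $2(1-\kappa^{-1/2})^tP_0$ after $t$ steps (Beck, 2017, Theorem 10.42). Hence (5) holds once $t\ge\sqrt\kappa\log(4\kappa^2/\varepsilon)$. ∎

### A.6 Proofs of Lemmas 3.6 and 3.7

We begin with two observations.

First, every branched node of a standard BnB has $V\le P$. If an open node contains an optimal solution, this follows from the selection order. Otherwise such a node has been pruned. In that case $P\ge(1-\varepsilon)U$, and every node with $V>P$ is pruned as well.

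Second, let $(\beta,z)$ solve (3), and let $g=\nabla F(\beta)$. By first-order optimality, $(\beta,z)$ minimizes

$$
\Lambda(\beta',z')=g^\top\beta'+\lambda\sum_j\beta_j'^2/z_j'
$$

over the feasible set of (3). It follows that $\beta_j=z_jt_j$ with $t_j=-\operatorname{sgn}(g_j)\min\{|g_j|/(2\lambda),M\}$, and that $z$ maximizes $\sum_jz_j'h(g_j)$ over $Z(\mathcal N)$.

**Lemma 3.7.** Let $(\beta',z')$ be the relaxed solution at $\mathcal N'$. Then

$$
V(\mathcal N')-V(\mathcal N)=\big[F(\beta')-F(\beta)-g^\top(\beta'-\beta)\big]+\big[\Lambda(\beta',z')-\Lambda(\beta,z)\big]. \tag{7}
$$

The pair $(\beta',z')$ is feasible at $\mathcal N$, so the second bracket is nonnegative. Lemma 2.2 completes the proof. ∎

**Lemma 3.6.** Let $R=\{j:0<z_j<1\}$, and let $\bar\beta=\beta-\beta_R$ be the rounded vector. If $\beta_R=0$, then $\Phi(\bar\beta)=V$ and the node would be pruned. So $h(g_j)>0$ for some $j\in R$.

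Since $z$ maximizes a linear function over $Z(\mathcal N)$, three facts follow:

- the budget constraint is tight;
- all $j\in R$ share one value $\theta=h(g_j)>0$;
- every free $j$ with $z_j>0$ has $h(g_j)\ge\theta$.

Because $h$ is strictly increasing in $|x|$, all $j\in R$ also share one value $t=|t_j|$. Moreover, $\theta=|g_j|t-\lambda t^2\ge\lambda t^2$.

The number $a=\sum_{j\in R}z_j$ is an integer in $[1,k]$, and $\bar\beta$ is $(k-a)$-sparse. The vector $z_R$ is a convex combination of binary vectors with $a$ ones. Hence $\beta_R$ is a convex combination of $a$-sparse vectors of squared norm $at^2$. Applying (2) to the negative of each of these vectors and using convexity of $F$, we get

$$
\Phi(\bar\beta)-V\le-g^\top\beta_R+L_kat^2/2-\lambda at^2=a\theta+L_kat^2/2\le a\kappa\theta.
$$

On the other hand, $V\le P$ gives $\Phi(\bar\beta)-V\ge a\delta_0$. Since the node is not pruned, we also have $\Phi(\bar\beta)-V>\varepsilon\Phi(\bar\beta)\ge a\varepsilon u$. Therefore $\theta\ge\delta/\kappa$, and the claim follows from $h(x)\le x^2/(4\lambda)$. ∎

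### A.7 Proof of Theorem 3.5

**(a)** Suppose that a path starts with $d=d_\star=2^q$ branched nodes. Denote their bounds by $V_0\le\dots\le V_{d-1}\le P$, their gradients by $g^0,\dots,g^{d-1}$, and their distinct branching variables by $j_0,\dots,j_{d-1}$. Let $W$ be the set of these variables.

For $0\le l<q$, define $\omega^l\in\mathbb R_+^W$ by

$$
(\omega^l_j)^2=\sum_{a\ge0:\ (a+1)2^l<d}\big(g_j^{(a+1)2^l}-g_j^{a2^l}\big)^2.
$$

Lemma 3.7 and telescoping give $\|\omega^l\|^2\le2L_d(P-V_0)$.

The binary expansion of $i$ writes $g^i-g^0$ as a sum of dyadic increments, with at most one from each level $l$. By Lemma 3.6,

$$
\sqrt{4\lambda\delta/\kappa}\le|g^i_{j_i}|\le|g^0_{j_i}|+\sum_{l<q}\omega^l_{j_i}.
$$

Take Euclidean norms over $i$ and use $\|g_W^0\|^2\le2L_dV_0$. This gives

$$
\sqrt{4\lambda\delta d/\kappa}\le\sqrt{2L_d}\,\big(\sqrt{V_0}+q\sqrt{P-V_0}\big)\le\sqrt{2L_d(1+q^2)P},
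$$

which contradicts (6). So the depth is less than $d_\star$.

A free feature with $z_j>0$ exists only if $|J_1|<k$, so each path includes at most $k$ features. The tree thus has at most $\sum_{a\le k}\binom{d_\star}a\le(ed_\star/k)^k$ leaves.

**(b)** At each branching on $j$, mark one child with $|z'_j-z_j|\ge1/2$, where $(\beta',z')$ is the relaxed solution of the child. The first bracket in (7) is at least $\frac\mu2(\beta_j'-z_jt_j)^2$.

For every $i$ and $|t|\le M$, we have $g_it+\lambda t^2\ge-h(g_i)+\lambda(t-t_i)^2$. Since $z$ maximizes $\sum_iz_i'h(g_i)$, the second bracket in (7) is at least $\lambda(\beta_j'-t_j)^2$ when $z_j'=1$.

Whether $z_j'=0$ or $z_j'=1$, the marked child therefore raises the bound by at least $\min\{\mu,2\lambda\}t_j^2/16$. By Lemma 3.6, this is at least $\gamma$.

The path to a branched node thus has at most $s=\lfloor(P-V_0)/\gamma\rfloor$ marked edges. At each depth there are at most $d_\star^{\,s}$ branched nodes, so the tree has at most $2d_\star^{\,s+1}+1$ nodes. ∎

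### A.8 Proof of Theorem 3.8

Put $\eta=\delta/(k\kappa^3)$. Call a feature $j$ *essential* if $\Phi_{S\setminus\{j\}}-\Phi_S\ge\eta$ for some $S$ with $|S|\le k$. Let $b_T$ be the unique minimizer attaining $\Phi_T$.

**Step 1: there are few essential features.** Let $S$ witness that $j$ is essential, and let $T\subseteq S\setminus\{j\}$. Lemma 2.1, applied to the node that includes exactly $S$ and excludes all other features, gives

$$
\eta\le\Phi_T-\Phi_S\le\sum_{i\in S\setminus T}h(\nabla_iF(b_T)).
$$

So some $i\in S\setminus T$ has $|\nabla_iF(b_T)|^2\ge4\lambda\eta/k$. For a given $T$, Lemma 2.2 shows that at most $kLP_0/(2\lambda\eta)=H$ of the $p$ features satisfy this inequality.

Starting from $T=\emptyset$ and repeatedly adding such a feature of $S$, we reach $j$ within $k$ steps. Hence there are at most $H+\dots+H^k\le(1+H)^k-1$ essential features.

**Step 2: every branching variable is essential.** At a branched node, $V\le P$ and $V<(1-\varepsilon)\Phi_{J_1}$. Thus $r=k-|J_1|\ge1$ and $\Phi_{J_1}-V\ge r\delta$. By Lemma 2.1, the largest free gradient coordinate $x$ at $b_{J_1}$ has $h(x)\ge\delta$.

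Let $t$ attain $h(x)$. By (2), giving this feature the coefficient $-t/\kappa$ lowers $\Phi$ by at least $h(x)/\kappa$. The heuristic solution $b=b_S$ therefore satisfies $\Phi_{J_1}-\Phi(b)\ge\delta/\kappa$.

For $i\in S$, let $a_i=-\nabla_i\Phi(b)\,b_i+\lambda b_i^2$. Its first term is nonnegative by optimality of $b$. Smoothness gives the first inequality below. Strong convexity and coordinatewise optimality give the second:

$$
\Phi(b-b_I)-\Phi(b)\le\kappa\sum_{i\in I}a_i\quad(I\subseteq S),\qquad\Phi_{S\setminus\{i\}}-\Phi(b)\ge a_i.
$$

Taking $I=S\setminus J_1$ shows that some $i\in S\setminus J_1$ has $a_i\ge\delta/(k\kappa^2)$. The selected feature $j$ then satisfies

$$
\kappa a_j\ge\Phi(b-b_je_j)-\Phi(b)\ge\Phi(b-b_ie_i)-\Phi(b)\ge a_i.
$$

Hence $a_j\ge\eta$, and $j$ is essential.

Distinct leaves have distinct sets $J_1$, each consisting of at most $k$ essential features. There are thus at most $(1+H)^{k^2}$ leaves. ∎

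### A.9 Proof of Theorem 4.1

Partition $p=kN$ features into blocks $I_1,\dots,I_k$ of size $N$. For $\ell,c,\mu>0$, consider the least squares loss

$$
F(\beta)=\frac\ell2\sum_{i=1}^k\Big(\sum_{j\in I_i}\beta_j-c\Big)^2+\frac\mu2\|\beta\|^2.
$$

It is $\mu$-strongly convex and $(\ell N+\mu)$-smooth. A block with $a$ selected features contributes the optimal value

$$
v(a)=\min_{|t|\le aM}\Big\{\frac\ell2(t-c)^2+(\lambda+\mu/2)\frac{t^2}a\Big\}.
$$

The function $v$ is convex on $[0,\infty)$, so $v(a)\ge v(0)-a(v(0)-v(1))$ for all integers $a\ge0$. It follows that $P_{k-r}=(k-r)v(1)+rv(0)$ and $\delta_0=v(0)-v(1)$. Each of the $N^k$ transversals $S$ of the blocks gives an optimal solution $\beta^S=t_*\mathbf 1_S$, where $t_*>0$ attains $v(1)$.

**Parameters for (a) and (b).** Let

$$
t_0^2=\min\Big\{\frac{\min\{u,\delta\}}{2\lambda},\,M^2\Big\},\quad w=\frac{2\delta}{\sqrt{u+\delta}},\quad\ell=\frac{2w^2}{t_0^2},\quad c=t_0+\sqrt{\frac u{2\ell}}.
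$$

Then $v(0)=u/4+w\sqrt u+w^2\ge u/4+2\delta$. Evaluating at $t_0$ gives

$$
v(1)\le u/4+\min\{u,\delta\}/2+\mu t_0^2/2.
$$

For sufficiently small $\mu\le L/4$, we obtain $P\le ku$ and $\delta_0\ge\delta$. Since $(u+\delta)\min\{u,\delta\}\ge u\delta$, we have $\ell\le16/\Gamma$, and hence $\ell N\le L/2$. Thus $F\in\mathcal C$.

**(a)** Suppose that a leaf contains two of the points $(\beta^S,\mathbf 1_S)$. Their midpoint is feasible for (3), and its value is below $P$ because $F$ is strictly convex. Such a leaf cannot be pruned. So the tree has at least $N^k$ leaves.

**(b)** Define

$$
\psi_\rho(x)=\begin{cases}\rho^2/4-\|x\|^2/2&\text{if }\|x\|\le\rho/2,\\ \max\{\rho-\|x\|,0\}^2/2&\text{otherwise.}\end{cases}
$$

This function has a 1-Lipschitz gradient. Hence $F_S=F-\mu\psi_\rho(\cdot-\beta^S)$ is convex, and it is $L$-smooth because $\ell N+2\mu\le L$. It agrees with $F$ outside the ball of radius $\rho$ around $\beta^S$, and its optimal value is at most $P-\mu\rho^2/4$. If $\|\beta^S\|\ge2\rho$, then $F\ge\mu\rho^2/2$ on this ball, so $F_S\ge0$.

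Take $\rho=t_*/2$. The $N^k$ balls are disjoint and contain no $(k-1)$-sparse vector. The values $P_0,\dots,P_{k-1}$ are therefore unchanged, and $F_S\in\mathcal C$.

A run on $F$ with fewer than $N^k$ evaluations misses one ball. It is then also a run on the corresponding $F_S$, so it cannot report the lower bound $P$.

**(c)** Fix a finite $t_*\in(0,M]$, and choose

$$
\mu=2\lambda,\qquad\ell=81\lambda\varepsilon/\theta\le\lambda,\qquad c=t_*(1+4\lambda/\ell),\qquad N=\lfloor L/(2\ell)\rfloor.
$$

Then $t_*$ attains $v(1)$, and $\ell N+2\mu\le L$. Also $P=kv(1)\le10k\lambda^2t_*^2/\ell$, so $\varepsilon P\le\frac{10}{81}\theta k\lambda t_*^2$.

Let $a=\lceil\theta k\rceil$. A greedy packing gives at least $N^k/(2^kN^{a-1})\ge2^{-k}N^{(1-\theta)k}$ transversals that pairwise differ in at least $a$ blocks. With $\rho=t_*\sqrt a/2$, their balls are disjoint, and $\|\beta^S\|\ge2\rho$. Finally,

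$$
\mu\rho^2/4\ge\theta k\lambda t_*^2/8>\varepsilon P.
$$

Each corresponding $F_S$ thus has optimal value below $(1-\varepsilon)P$. As in (b), an $\varepsilon$-certificate for $F$ requires an evaluation in every ball.

**(d)** In $k$-SUM, we are given $k$ lists of $N$ integers and ask whether one integer from each list can be chosen with total zero. Under ETH, this cannot be decided in time $N^{o(k)}$, even for integers with $O(k\log N)$ bits (Pătraşcu & Williams, 2010).

Collect the integers in a vector $a\ne0$. Take $\lambda=0$, $M=1$ and

$$
F(\beta)=\sum_{i=1}^k\Big(\sum_{j\in I_i}\beta_j-1\Big)^2+\Big(\frac{a^\top\beta}{2\|a\|_1}\Big)^2.
$$

Then $P=0$ exactly when the answer is yes. We also have $P\le1/4$, $P_{k-r}\ge r$ and $L\le2N+1$. Hence $\delta_0\ge3/4$, $\Gamma\le2$ and $D_\star=O(N)$, which proves the claim. ∎

### A.10 Proof of Theorem 4.2

Let $s=\min\{kD_0,p\}$. For a fixed unit vector $v$, independence gives $\mathbb E\exp(\|Xv\|^2/\sigma^2)\le2^n$.

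On each support of size $s$, take a $1/2$-net of the unit sphere with at most $5^s$ points. By Markov's inequality and a union bound, all net points satisfy $\|Xv\|^2\le\sigma^2(2n+s\log(5p))$, except with probability at most $(2/e^2)^n\le e^{-n}$. On this event,

$$
L_{kD_0}\le\max_{|S|=s}\|X_S\|^2\le4\sigma^2\big(2n+s\log(5p)\big)\le12\sigma^2n.
$$

The event does not depend on $y$. If $P\le n$ and $\delta\ge\alpha n/k$, then

$$
\Gamma\le\min\{1/(\lambda\alpha),\ 2kM^2/(\alpha^2n)\}.
$$

Therefore $8\Gamma L_{kD_0}\le D_0$, so $D_\star\le D_0$. Theorem 3.1 completes the proof. ∎
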